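# Training Does Not Lift the Curse: Limits of Randomized Smoothing with Arbitrary and Adaptive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing no-go results for randomized smoothing show that a large certified radius requires large noise. They leave open whether a well-trained classifier, a noise distribution designed for the data, or several adaptive rounds of smoothing can make large noise harmless. We prove that in general none of these can. If the classes of a task on the cube are $k$-wise independent, the $l_\infty$ radius at which smoothing remains accurate is $O(1/\sqrt k)$. This holds for every base classifier and any number of adaptively chosen linear measurements with arbitrary continuous noise. It applies to all confidence levels when there are many classes, and to Gaussian-type certificates already for two classes. It yields a task on which, for every $p\ge2$, smoothing certifies only a $\Theta(1/\sqrt d)$ fraction of the achievable $l_p$ robustness. We also construct a binary task on which a small 1-Lipschitz network certifies $l_2$ radius $\Omega(\sqrt d/\log d)$, while one-round smoothing with any noise certifies only $O(1)$. No computational assumptions are used.

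## 1 INTRODUCTION

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) turns any base classifier into a certifiably robust one by voting over noisy copies of the input. In high dimension the noise has to be large. Wu et al. (2021) show that, for every continuous origin-symmetric distribution, the certified $l_2$ radius is at most of order $1/\sqrt d$ times a quantile of the length of the noise.

A bound on the size of the noise is not a bound on accuracy. Data are redundant, and a trained classifier can tolerate noise much longer than the input. For this reason Wu et al. stop short of claiming a trade-off between accuracy and robustness, and recommend large noise together with better training. One can go further by designing the noise for the task, or by using a first noisy observation to decide what to measure next (Lyu et al., 2024). Is there a robustly solvable task on which all of these approaches fail?

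We show that there is, and that the failure has the largest possible order in $d$. Our contributions are:

- We bound the certified accuracy of every adaptive smoothing scheme on every task with $k$-wise independent classes. The noise may have any shape and size, and may depend on the task.
- We deduce a gap of order $\sqrt d$ between achievable robustness and the radius certified by smoothing, for all $p\geq2$ on a single task.
- We show that a Lipschitz network of linear size can outperform every one-round scheme by a factor $\Omega(\sqrt d/\log d)$.

**Result Summary.** Consider $K$ equally likely, $k$-wise independent classes on $\{\pm1\}^d$. If a scheme certifies $l_p$ radius $\rho d^{1/p}$, $\rho\le 1$, from a class probability of $1-\alpha$, then for every base classifier

$$\text{certified accuracy}\ \le\ \alpha^{-C}\Big(\frac1K+e^{-\rho\sqrt k/60}\Big),$$

where $C$ is an absolute constant. There are such tasks with $k=\lfloor d/20\rfloor$ on which the nearest-neighbor rule is correct and robust up to $l_p$ radius $(d/20)^{1/p}$.

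## 2 RELATED WORK

The limitations of smoothing have been studied in two main ways. The first bounds the radius in terms of the size of the noise (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020; Wu et al., 2021). Súkeník et al. (2022) similarly limit how fast an input-dependent variance can change. These bounds do not involve a classification task, so they do not determine what a retrained classifier can achieve.

The second studies the accuracy lost under a given noise family (Mohapatra et al., 2021; Pal and Sulam, 2023). This leaves room for other distributions and for adaptive smoothing, which Lyu et al. (2024) introduced to reduce the dependence on dimension. To our knowledge, no earlier accuracy bound holds simultaneously for all noise distributions, base classifiers and adaptive strategies.

Our proofs draw on two other areas. The potential in Sec. 4 follows the multiplicative adversary method of quantum query complexity (Špalek, 2008), with a grading by polynomial degree as in Magnin and Roland (2013). We apply it to square roots of likelihoods. Their spectra are symmetric, so first-order terms cancel and the number of rounds drops out. The task in Sec. 6 is a version of Boolean hidden hypermatching, and Proposition 6 adapts the Fourier argument of Gavinsky et al. (2007) and Verbin and Yu (2011).

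## 3 PRELIMINARIES

A task is a distribution of pairs $(x,c)$ with $x\in\mathbb R^d$ and $K$ equally likely labels $c$.

**Definition 1** (Smoothing scheme). *A scheme draws a seed $\omega$ independently of $x$ and runs for finitely many rounds. In round $t$ it uses the history $h_{t-1}=(\omega,y_1,\dots,y_{t-1})$ to choose, measurably, a matrix $A_t$ and a probability density $q_t$. It then observes*

$$y_t=A_tx+z_t,\qquad z_t\sim q_t .$$

The final history $h$ has density $Q_x(h)=\prod_tq_t(y_t-A_tx)$ with respect to the law of $\omega$ times Lebesgue measure. A base classifier is any measurable function $f$ of $h$, and its score is $g(x,c)=Q_x(f=c)$.

Standard smoothing has one round and $A_1=I$. The definition also covers denoisers, random projections followed by noise, and the learned masks of Lyu et al. (2024). Both the scheme and $f$ may be chosen with full knowledge of the task.

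**Definition 2** (Certificate). *Let $0<\alpha\le\frac12$. A scheme certifies $l_p$ radius $r$ at level $1-\alpha$ if, for all $\|x-x'\|_p\le r$ and all measurable $\varphi$ with values in $[0,1]$,*

$$\mathbb E_{Q_x}\varphi\ge1-\alpha\quad\Longrightarrow\quad\mathbb E_{Q_{x'}}\varphi\ge\tfrac12 .$$

*The corresponding certified accuracy is $\mathbb P_{(x,c)}(g(x,c)\ge1-\alpha)$.*

This is the usual worst-case classifier certificate. With $N$ Monte Carlo samples and a fixed confidence, only levels with $\alpha=\Omega(1/N)$ can be established.

**Proposition 1.** *Under Definition 2, for $\|x-x'\|_p\le r$,*

$$Q_x\big(Q_{x'}\ge\tfrac\alpha2Q_x\big)\ge\frac1{2-\alpha},\qquad \mathrm{TV}(Q_x,Q_{x'})\le\frac{1-2\alpha}{2\alpha}.$$

*Proof.* Let $E=\{Q_{x'}\ge\frac\alpha2Q_x\}$. Then $Q_{x'}(E)\ge1-\frac\alpha2$, so $\varphi=(1-\frac\alpha2)1_E$ has mean at least $1-\alpha$ under $Q_{x'}$. Its mean under $Q_x$ is therefore at least $\frac12$, which is the first claim. For the second, apply the certificate to $\varphi=1-\alpha+\alpha(1_F-Q_x(F))$ for an arbitrary event $F$. □

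## 4 BOUNDING THE CERTIFIED ACCURACY

A task on $\{\pm1\}^d$ is *$k$-wise independent* if, conditionally on each label, any $k$ coordinates are uniformly distributed.

Fix $0<\rho\le1$ and let $\delta$ be uniform on $[-\rho,\rho]^d$, so that $\|\delta\|_p\le\rho d^{1/p}$. We associate a damped scheme with the given one. We first show that the damped scheme cannot classify, and then that a certificate forces it to retain part of the original score.

**Definition 3** (Damped score). *Let $\psi_t=\sqrt{q_t}$ and $\tilde\psi_t(z)=\mathbb E_\delta\,\psi_t(z-A_t\delta)$. Define*

$$\tilde g(x,c)=\int 1_{f(h)=c}\prod_t\tilde\psi_t(y_t-A_tx)^2\,dh .$$

Let $\nu_t$ be the image under $A_t^\top$ of the probability density $|\hat\psi_t|^2$, where $\hat\psi_t$ is the unitary Fourier transform. The measure $\nu_t$ depends on $h_{t-1}$, and it is symmetric because $\psi_t$ is real. By Plancherel's theorem,

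$$\int\psi_t(y-A_tx)\psi_t(y-A_tx')\,dy=\int e^{i\langle\xi,x-x'\rangle}d\nu_t(\xi).\tag{1}$$

The same identity holds for $\tilde\psi_t$ with $\mu(\xi)^2d\nu_t$ in place of $d\nu_t$, where $\mu(\xi)=\prod_i\frac{\sin\rho\xi_i}{\rho\xi_i}$. Since $|\sin u/u|\le1-\frac17\min(1,u^2)$ and $\rho\le1$,

$$\mu(\xi)^2\le e^{-\frac27\rho^2b(\xi)},\qquad b(\xi):=\sum_i\min(1,\xi_i^2).\tag{2}$$

### 4.1 The damped scheme cannot classify

Fix a $k$-wise independent task and put $s=\rho\sqrt k/60$. Assume for now that $s\ge1$. Then $L=\lfloor k/2\rfloor-1$ satisfies $L\ge k/3$ and $s\le L/4$.

Let $\mathcal H$ be the complex $L^2$ space of the task, whose elements are functions of $(x,c)$. The monomials $\chi_S=\prod_{i\in S}x_i$ with $|S|\le L+1$ are orthonormal in $\mathcal H$, and also within each class. Set

$$v(j)=\exp\big(s-s(1-j/L)_+^2\big).$$

Define an operator $V$ on $\mathcal H$ by $V\chi_S=v(|S|)\chi_S$ for $|S|<L$, and by $V=e^s$ on the orthogonal complement of these monomials. Let $U_\xi$ be multiplication by $e^{i\langle\xi,x\rangle}$.

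**Proposition 2.** *For all $\xi\in\mathbb R^d$ and $\phi\in\mathcal H$,*

$$\tfrac12\mu(\xi)^2\big(\langle U_\xi\phi,VU_\xi\phi\rangle+\langle U_{-\xi}\phi,VU_{-\xi}\phi\rangle\big)\le\langle\phi,V\phi\rangle .$$

*Proof.* Reduce each coordinate of $\xi$ modulo $\pi$ to obtain $\zeta\in[-\frac\pi2,\frac\pi2]^d$. Then $U_\xi=\pm U_\zeta$ and $\|\zeta\|_2^2\le\frac{\pi^2}4b(\xi)$. Let $G$ be multiplication by $\langle\zeta,x\rangle$, and let $T=G^2V-2GVG+VG^2$. We claim that

$$\|V^{-1/2}TV^{-1/2}\|\le\kappa^2:=110\,s^2\|\zeta\|_2^2/L.\tag{3}$$

Replacing $V$ by $V-e^s$ does not change $T$. Hence $T$ is a combination of rank-one operators built from $\chi_S$, $G\chi_S$ and $G^2\chi_S$ with $|S|<L$. These polynomials have degree at most $L+1$, so their inner products are the same as under the uniform distribution. It therefore suffices to prove (3) on the uniform cube.

There $G=G_++G_-$, where $G_+\chi_S=\sum_{i\notin S}\zeta_i\chi_{S\cup\{i\}}$ and $G_-=G_+^*$. The commutator $[G_-,G_+]$ is diagonal with entries $\sum_i\pm\zeta_i^2$, so its norm is at most $\|\zeta\|_2^2$. By induction on $j$, the restriction of $G_+$ to degree $j$ has squared norm at most $(j+1)\|\zeta\|_2^2$.

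Write $\Delta_j=v(j+1)-2v(j)+v(j-1)$. The nonzero blocks of $T$ are:

- $\Delta_{j+1}G_+^2$ from degree $j$ to degree $j+2$, for $j\le L-1$, and the adjoints of these blocks;
- $-2\Delta_jG_+G_--2\big(v(j+1)-v(j)\big)[G_-,G_+]$ on degree $j\le L$, where the first term vanishes for $j=0$.

On $[0,\infty)$ the function $v$ is $C^1$, with $|v'|\le2sv/L$ and, almost everywhere, $|v''|\le6s^2v/L^2$. It varies by a factor of at most $e$ on an interval of length two. After multiplication by $V^{-1/2}$ on both sides, the second differences are thus at most $17s^2/L^2$ and the first differences at most $4s/L$. The norm in (3) is at most

$$\Big((2(L+1)+2L)\frac{17s^2}{L^2}+\frac{8s}L\Big)\|\zeta\|_2^2\le\kappa^2 .$$

Now let $F(\tau)=\langle e^{i\tau G}\phi,Ve^{i\tau G}\phi\rangle$. By (3), $F''\le\kappa^2F$. The even part of $F$ satisfies the same inequality and has derivative zero at $0$. Therefore

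$$\tfrac12\big(F(1)+F(-1)\big)\le F(0)\cosh\kappa\le F(0)e^{\kappa^2/2}.$$

Our choices of $s$ and $L$ give $\kappa^2/2\le\frac27\rho^2b(\xi)$, and (2) completes the proof. □

**Proposition 3.** *For every scheme and every base classifier,*

$$\mathbb E\,\tilde g(x,c)\le\big(K^{-1/2}+2e^{-s/2}\big)^2 .$$

*Proof.* Since $\|\tilde\psi_t\|_2\le1$ we have $\tilde g\le1$, so we may assume $s\ge1$. For a history $h_t$, define $\phi_{h_t}\in\mathcal H$ by $\phi_{h_t}(x)=\prod_{j\le t}\tilde\psi_j(y_j-A_jx)$. Expanding the quadratic form over pairs of data points and using (1) for $\tilde\psi_t$ gives

$$\int\langle\phi_{h_t},V\phi_{h_t}\rangle\,dy_t=\int\langle U_\xi\phi_{h_{t-1}},VU_\xi\phi_{h_{t-1}}\rangle\,\mu(\xi)^2d\nu_t(\xi).$$

By the symmetry of $\nu_t$ and Proposition 2, this is at most $\langle\phi_{h_{t-1}},V\phi_{h_{t-1}}\rangle$. Initially $\phi=1$ and $v(0)=1$, so $\int\langle\phi_h,V\phi_h\rangle\,dh\le1$.

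Let $P$ be the projection onto polynomials of degree less than $L$. It follows that

$$\int\|P\phi_h\|^2dh\le1,\qquad\int\|\phi_h-P\phi_h\|^2dh\le e^{-s}.$$

A polynomial of degree less than $L$ has the same mean square in every class. Hence $\|1_{c=f(h)}P\phi_h\|^2=\|P\phi_h\|^2/K$. Since $\mathbb E\tilde g=\int\|1_{c=f(h)}\phi_h\|^2dh$, the triangle inequality proves the claim. □

### 4.2 A certificate survives damping

Fix $(x,c)$, and draw $h\sim Q_x$ and $\delta$ independently. With $z_t=y_t-A_tx$, put

$$\ell_t=\frac{\psi_t(z_t-A_t\delta)}{\psi_t(z_t)},\qquad a_t=\mathbb E_\delta\ell_t,\qquad\Lambda=\prod_t\ell_t^2=\frac{Q_{x+\delta}(h)}{Q_x(h)} .$$

Then

$$\tilde g(x,c)\ge\mathbb E\Big[1_{f=c}\prod_ta_t^2\Big].\tag{4}$$

The certificate controls $\Lambda$, in which all rounds share one perturbation. In (4) the perturbation is averaged separately in each round. We have to compare the two without losing a factor per round.

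Let $e_t=\int(1-\cos\langle\xi,\delta\rangle)\,d\nu_t$ and $W=\sum_te_t$. Write $\bar e_t$ and $\bar W$ for their averages over $\delta$. Given $(h_{t-1},\delta)$, the variable $\ell_t$ has mean $1-e_t$ by (1), and second moment at most $1$. Since $(1-u)e^u\le1$, conditioning round by round gives

$$\mathbb E\big[\sqrt\Lambda\,e^W\big]\le1.\tag{5}$$

**Proposition 4.** *For every history and every $u>0$, $\ \mathbb P_\delta(W<u\bar W)\le15\sqrt u$.*

*Proof.* Fix $\xi\neq0$. The variable $X=\langle\xi,\delta\rangle$ has a symmetric log-concave density. Such a density is bounded by $1/\sigma$, where $\sigma^2$ is its variance (Hensley, 1980). By unimodality, the density of $X$ modulo $2\pi$ is at most $\frac1\sigma+\frac1{2\pi}$.

Let $m(\xi)=\mathbb E(1-\cos X)\le\min(2,\sigma^2/2)$. If $1-\cos X<u\,m(\xi)$, then $X$ is within $\pi\sqrt{u\,m(\xi)/2}$ of $2\pi\mathbb Z$. This has probability at most $(\pi+1)\sqrt u\le5\sqrt u$.

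The measure $m(\xi)\sum_td\nu_t(\xi)$ has total mass $\bar W$. If $W<u\bar W$, more than half of this mass lies on frequencies with $1-\cos\langle\xi,\delta\rangle<2u\,m(\xi)$. By Markov's inequality, this has probability at most $10\sqrt{2u}$. □

**Proposition 5.** *Suppose the scheme certifies $l_\infty$ radius $\rho$ at level $1-\alpha$. If $g(x,c)\ge1-\alpha$, then $\tilde g(x,c)\ge\alpha^{C_0}$ for an absolute constant $C_0$.*

*Proof.* Put $\beta=\log(2/\alpha)$ and $B=5\cdot10^7\beta$. The indicator $I_t=1[\bar e_1+\dots+\bar e_t\le B]$ is determined by $h_{t-1}$. Define

$$M=\sum_tI_t(\ell_t-1+e_t),\qquad D=\sum_tI_t(\ell_t-1)^2 .$$

The terms of $M$ are martingale differences, and $\mathbb E[(\ell_t-1)^2\mid h_{t-1},\delta]\le2e_t$. Since $\delta$ is independent of $h$, we get $\mathbb EM^2\le2B$ and $\mathbb ED\le2B$.

By Proposition 1, the event $\{f=c,\ \Lambda\ge\alpha/2\}$ has probability at least $\frac1{2-\alpha}-\alpha\ge\frac16$. We remove four parts from it:

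- the part with $W>5\beta$, of probability at most $e^{-9\beta/2}\le0.002$ by (5);
- the part with $W<10^{-7}\bar W$, of probability at most $0.005$ by Proposition 4;
- the part with $\mathbb E_\delta(M^2+D)>100B$, of probability at most $0.04$;
- the part with $\mathbb P_\delta(\Lambda\ge\alpha/2)<\frac1{20}$, of probability at most $0.05$.

Hence, with probability at least $\frac1{20}$, the history satisfies

$$f=c,\qquad\bar W\le B,\qquad\mathbb E_\delta(M^2+D)\le100B,\qquad\mathbb P_\delta(E)\ge\tfrac1{20},$$

where $E=\{\delta:\Lambda\ge\alpha/2\}$. Fix such a history. All $I_t$ equal $1$, so

$$\sum_t(a_t-1)^2\le100B,\qquad\sum_t(a_t-1)=\mathbb E_\delta M-\bar W\ge-10\sqrt B-B.\tag{6}$$

The function $\vartheta(a)=a-1-\log a$ is nonnegative and convex. On $E$ we have $\sum_t\vartheta(\ell_t)=M-W-\frac12\log\Lambda\le|M|+\beta/2$. Therefore

$$\sum_t\mathbb E_\delta[\vartheta(\ell_t)\mid E]\le\sqrt{2000B}+\beta/2.\tag{7}$$

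If $a_t\ge\frac12$, then $\vartheta(a_t)\le(a_t-1)^2$. By (6), at most $400B$ rounds have $a_t<\frac12$. For these rounds, $a_t\ge\frac1{20}\mathbb E_\delta[\ell_t\mid E]$ and Jensen's inequality give

$$\vartheta(a_t)\le-\log a_t\le\log20+1+\mathbb E_\delta[\vartheta(\ell_t)\mid E].$$

Together with (6) and (7), this yields

$$\sum_t\log a_t=\sum_t(a_t-1)-\sum_t\vartheta(a_t)\ge-C_1\beta$$

for an absolute constant $C_1$. By (4), $\tilde g\ge\frac1{20}(\alpha/2)^{2C_1}$. The claim follows since $\alpha\le\frac12$. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\in[1,\infty]$ and $\rho\in(0,1]$, and suppose a scheme certifies $l_p$ radius $\rho d^{1/p}$ at level $1-\alpha$. Then, on every $k$-wise independent task and for every base classifier,*

$$\mathbb P\big(g(x,c)\ge1-\alpha\big)\le\alpha^{-C}\Big(\frac1K+e^{-\rho\sqrt k/60}\Big).$$

*Proof.* The scheme certifies $l_\infty$ radius $\rho$. By Propositions 5 and 3,

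$$\alpha^{C_0}\,\mathbb P(g\ge1-\alpha)\le\mathbb E\tilde g\le2/K+8e^{-s}.$$

Take $C=C_0+3$. □

**Corollary 1.** *For all large $d$ and every power of two $2\le K\le2^{d/3}$, there is a $K$-class task on $\{\pm1\}^d$ such that, for all $p\in[2,\infty]$:*

1. *The nearest-neighbor rule is correct at all points within $l_p$ distance less than $(d/20)^{1/p}$ of a data point.*
2. *For $R\le\sqrt d$, every scheme that certifies $l_p$ radius $Rd^{1/p-1/2}$ at level $1-\alpha$ has certified accuracy at most $\alpha^{-C}(1/K+e^{-R/300})$.*
3. *For fixed $\alpha$ and large $d$, Gaussian smoothing has certified accuracy $1$ at $l_p$ radius $\frac13\Phi^{-1}(1-\alpha)\,d^{1/p-1/2}$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Choose a random subspace $\mathcal C\subset\mathbb F_2^d$ of dimension $\lceil2d/3\rceil$ and a random subspace $\mathcal C_0\subset\mathcal C$ of index $K$. A fixed nonzero vector lies in $\mathcal C\cup\mathcal C_0^\perp$ with probability at most $3\cdot2^{-d/3}$. At most $2^{0.29d}$ vectors have weight at most $d/20$. So for some choice, both $\mathcal C$ and $\mathcal C_0^\perp$ have minimum distance greater than $d/20$.

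Let $x$ be a uniform element of $\mathcal C$, written as a sign vector, and let its label be its coset modulo $\mathcal C_0$. The distance of $\mathcal C$ gives Part 1. The distance of $\mathcal C_0^\perp$ makes every coset $\lfloor d/20\rfloor$-wise independent, so Theorem 1 gives Part 2.

For Part 3, use noise $\mathcal N(0,I/9)$, take signs, and decode to the nearest codeword. Each sign is wrong independently with probability $\Phi(-3)<1/40$, so $g\ge1-e^{-\Omega(d)}$. Gaussian noise of standard deviation $\sigma$ certifies $l_2$ radius $\sigma\Phi^{-1}(1-\alpha)$ (Cohen et al., 2019), and $\|\cdot\|_2\le d^{1/2-1/p}\|\cdot\|_p$. □

**Trade-off Discussion.** The task in Corollary 1 has no inherent conflict between accuracy and robustness, since one classifier is perfectly accurate with $l_2$ radius $\Omega(\sqrt d)$. The conflict comes from smoothing. For fixed $\alpha$ and large constant $K$, no choice of training, noise or adaptive strategy is accurate beyond a constant $l_2$ radius. With polynomially many Monte Carlo samples and a sufficiently large polynomial number of classes, the limit is $O(\log d)$.

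No task has an $l_2$ gap of larger order. If its classes are at distance $2r$, Gaussian noise with $\sigma=r/(2\sqrt d)$ has length below $r$ with probability $1-e^{-\Omega(d)}$. Smoothing the nearest-class rule then certifies radius $\Omega(r/\sqrt d)$.

## 5 ALTERNATIVE BOUND FOR FEW CLASSES

Theorem 1 assumes a certificate at only one level, and in exchange it needs many classes. Gaussian certificates, including adaptive ones, also give a radius at levels close to $\frac12$. For such certificates two classes suffice.

**Theorem 2.** *Suppose a scheme certifies $l_p$ radius $\rho d^{1/p}$ at level $\frac12+\eta$, where $0<\rho\le1$ and $0<\eta\le\frac14$. Then, on every $k$-wise independent task and for every base classifier,*

$$\mathbb E\,g(x,c)\le\frac1K+O\big(\eta^{1/3}+e^{-\rho\sqrt k/120}\big).$$

*Proof.* We use the notation of Sec. 4.2, now with $B=\eta^{2/3}$ in the definition of $I_t$. Proposition 1 gives $\mathbb E(1-\Lambda)_+\le4\eta$. Hence $\mathbb P(\Lambda<\frac14)\le6\eta$ and, by (5),

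$$\mathbb E[\sqrt\Lambda\,W]\le1-\mathbb E\sqrt\Lambda\le4\eta .$$

Proposition 4 with $u=1/900$ now gives

$$\mathbb P(\bar W>B)\le2\,\mathbb P(W\ge B/900)=O(\eta/B).$$

Let $Z=\prod_{t:I_t=1}a_t$. Then $\mathbb EZ^2\le1$. The martingale $\prod_{t:I_t=1}a_t/(1-\bar e_t)$ has mean $1$, and $\prod_{t:I_t=1}(1-\bar e_t)\ge1-B$. Thus $\mathbb EZ\ge1-B$, and so $\mathbb E(Z-1)^2\le2B$.

On $\{\bar W\le B\}$ we have $Z=\prod_ta_t$. Using (4) and $Z^2\ge1-2|Z-1|$,

$$\tilde g\ge g-\mathbb P(\bar W>B)-2\sqrt{2B}=g-O(\eta^{1/3}).$$

Average over the task and apply Proposition 3. □

For example, suppose a scheme certifies $l_\infty$ radius $\sigma\Phi^{-1}(1-\alpha)/\sqrt d$ at every level, as in Lyu et al. (2024). Take $\eta=\sigma^{-1/2}$ and $\rho=\min(1,\sqrt{\sigma/d})$. On the binary task of Corollary 1, the accuracy under noise is at most $\frac12+O(\sigma^{-1/6})+e^{-\Omega(\sqrt d)}$. So $\sigma$ must stay bounded, whatever the number of rounds.

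## 6 COMPARISON WITH LIPSCHITZ NETWORKS

The robust classifier in Corollary 1 decodes a random code. We now show that one-round smoothing can also lose to a small explicit network.

A *unit-norm network* composes linear maps of spectral norm at most $1$ with layers that replace some coordinates by their absolute values. Its output $F$ is 1-Lipschitz, so $|F(x)|$ is a deterministic $l_2$ certificate for the sign of $F$.

**The task.** Let $m=2^\lambda$, $J=4\lambda$ and $n=Jm$. A butterfly on $m$ wires has $\lambda$ layers of switches. Layer $i$ pairs the wires whose indices differ only in bit $i$, and each switch either swaps its two wires or leaves them.

Draw the following independently and uniformly:

- a label $c\in\{\pm1\}$;
- a vector $u=(u^1,\dots,u^J)\in\{\pm1\}^n$;
- the switch settings of $J$ butterflies, which define permutations $\pi_1,\dots,\pi_J$.

Put $o_i=\prod_j(\pi_ju^j)_i$. The input consists of $u$, the settings written as $\pm2$, and the mask $c\,o\in\{\pm1\}^m$. Its dimension is $d=m(2\lambda^2+4\lambda+1)$.

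We use Bonami's inequality for Fourier coefficients on the cube (see O'Donnell, 2014):

$$\sum_S\varrho^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+\varrho}^2,\qquad0\le\varrho\le1.\tag{8}$$

**Proposition 6.** *Suppose $u$ is instead drawn, independently of the label and the settings, from a density $\phi\le e^{n/40}$ with respect to the uniform distribution. Then any guess of $c$ from the settings and the mask succeeds with probability at most $\frac12+O(0.74^\lambda)$.*

*Proof.* Let $\pi$ be one butterfly and let $S$ be a fixed set of $l$ wires. We claim that for every set $I$,

$$\mathbb P(I\subset\pi S)\le\prod_{i\in I}\mathbb P(i\in\pi S)=(l/m)^{|I|}.$$

The inequality holds before any switch is applied. A fair switch replaces two marginals $p_i,p_j$ by their mean. This preserves the inequality, by averaging if $I$ contains one of the two wires, and by $p_ip_j\le(\frac{p_i+p_j}2)^2$ if it contains both. After all layers, every marginal equals $l/m$.

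Given the settings, Cauchy–Schwarz bounds the squared total variation distance between $o$ and $-o$ by

$$\sum_{|I|\text{ odd}}\hat\phi(\pi_1^{-1}I,\dots,\pi_J^{-1}I)^2.\tag{9}$$

A fixed tuple of $l$-element sets occurs in (9) with probability at most $(l/m)^{l(J-1)}$. Let $1\le l\le m/2$ and apply (8) with $\varrho=3l/(2m)$. Since $\|\phi\|^2_{1+\varrho}\le e^{\varrho n/20}$, the expected contribution of $|I|=l$ is at most

$$(l/m)^{l(J-1)}\varrho^{-lJ}e^{\varrho n/20}\le\big(m\,(2/3)^Je^{0.3\lambda}\big)^l\le0.54^{\lambda l}.$$

For $m/2<|I|<m$, pass to complements and multiply $\phi$ by the product of all coordinates. This preserves the norms of $\phi$, so the same bounds hold. The case $|I|=m$ does not occur because $m$ is even. Thus (9) has mean $O(0.54^\lambda)$, and taking square roots proves the claim. □

**Theorem 3.** *On this task, a unit-norm network with $O(d)$ gates and depth $O(\log d)$ classifies every point correctly with certified $l_2$ radius $\sqrt m=\Theta(\sqrt d/\log d)$.*

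*In contrast, for every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for large $d$. Every one-round scheme that certifies $l_2$ radius $r\ge C_\varepsilon\sqrt{\log(1/\alpha)}$ at a level $1-\alpha\ge\frac34$ has certified accuracy at most $\frac12+\varepsilon$.*

*Proof. The network.* The gate

$$a\diamond b=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(ab)\min(|a|,|b|)$$

consists of an orthogonal map, two absolute values and a unit row vector. On signs it computes the product.

To implement a switch with setting $\pm2$, map its inputs $(a,b)$ to $\frac1{\sqrt2}(a+b,a-b)$, apply $\diamond$ to the second coordinate and the setting, and map back. This leaves the inputs in place for $+2$ and swaps them for $-2$.

With these gates we route the blocks, and then multiply the $J$ outputs and the mask coordinatewise. No wire is used twice, so every linear layer has norm at most $1$. All $m$ resulting wires equal $c$, and their sum divided by $\sqrt m$ is $c\sqrt m$.

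*Reduction to $u$.* Let $w=\lfloor r^2/4\rfloor$. Negating $u^1$ pairs the data points of opposite labels at distance $2\sqrt m$. If $w\ge m$, at most one point in each pair is certified. We may therefore assume $w<m$.

Let $Q_u$ be the law of the history on input $(u,0)$. The scheme has one round and is linear in the input. So anyone who knows the settings and the mask can turn a sample of $Q_u$ into a sample for the full input, and evaluate $f$ on it.

Let $\phi_h(u)=Q_u(h)/\mathbb E_{u'}Q_{u'}(h)$ be the posterior density. Fix a small $\gamma>0$ and set

$$\zeta=\frac{\gamma w}n,\qquad\kappa=\frac2\zeta\log\frac{\sqrt{2/\alpha}}\gamma .$$

Call $h$ *flat* for $u$ if $\phi_h(u)\le e^\kappa$, and let $\mathrm{fl}(u)$ be the $Q_u$-probability of this event.

*Many samples are flat.* Obtain $u'$ by flipping each bit of $u$ independently with probability $\zeta$. More than $w$ bits are flipped with probability at most $\gamma$. Put $\varrho=(1-2\zeta)^2$ and $\theta=\frac1{1+\varrho}-\frac12\ge\frac\zeta2$. By Cauchy–Schwarz and (8), for every $h$,

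$$\mathbb E_{u,u'}\big[\phi_h(u)^{1/2+\theta}\phi_h(u')^{1/2}\big]\le\|\phi_h^{1/2+\theta}\|_{1+\varrho}\,\|\phi_h^{1/2}\|_2=1 .$$

It follows that, for uniform $u$ and $h\sim Q_u$,

$$\mathbb P\big(\phi_h(u)>e^\kappa,\ \phi_h(u')\ge\tfrac\alpha2\phi_h(u)\big)\le\sqrt{2/\alpha}\;e^{-\theta\kappa}\le\gamma .$$

Proposition 1 now gives $\mathbb E_u\big(\frac1{2-\alpha}-\mathrm{fl}(u)\big)_+\le2\gamma$. Since $\frac1{2-\alpha}-2\alpha\ge\frac1{14}$, we have $\mathrm{fl}(u)\ge2\alpha+\frac1{28}$ for all but a $56\gamma$ fraction of $u$.

*Flat samples predict the label.* Draw $N$ independent samples from $Q_u$ and replace those that are not flat by a symbol $\perp$. Give the result, the settings and the mask to a guesser, who takes the majority of $f$ over the remaining samples.

At a certified point with $\mathrm{fl}(u)\ge2\alpha+\frac1{28}$, each vote has bias at least $\frac1{28}$ toward $c$. By Chebyshev's inequality, the guess is correct with probability at least

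$$\text{certified accuracy}-56\gamma-784/N.\tag{10}$$

*Flat samples reveal little.* For every $u$, the law of the $N$ reported samples is dominated by one fixed measure of total mass $(e^\kappa+1)^N$. Hence, except with probability $\gamma$, the posterior density of $u$ given these samples is at most $(e^\kappa+1)^N/\gamma$.

Choose $\gamma$ and $N$ with $57\gamma+784/N\le\varepsilon/2$. If $C_\varepsilon$ and $d$ are large enough, this bound on the posterior is below $e^{n/40}$. The pair consisting of $u$ and the samples is independent of the label and the settings. Proposition 6 therefore bounds the success probability by $\frac12+\gamma+o(1)$. Comparing with (10) completes the proof. □

## 7 LIMITATIONS

We consider certificates that depend only on the score. Certificates that use further information about $f$, such as double sampling (Li et al., 2022), are not covered. Neither is noise added after a nonlinear map of the clean input. Some restriction of this kind is necessary, since that map could itself be the network of Theorem 3.

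Our tasks are synthetic and our constants are large, so the results give no numerical bounds for current image benchmarks. Corollary 1 is sharp in $d$, but leaves a gap between $\sqrt{\log(1/\alpha)}$ and $\log(1/\alpha)$. Theorem 3 is proved for one round only.

## 8 CONCLUSION

The curse of dimensionality limits the accuracy of randomized smoothing as well as the size of its noise. On well-separated tasks, smoothing can lose a factor of order $\sqrt d$ in every $l_p$ norm with $p\ge2$, regardless of training, noise design or adaptivity. For one-round smoothing, nearly the same loss occurs against a small network with a deterministic certificate.

**Future work.** It remains open whether a small Lipschitz network can outperform all adaptive schemes, and whether Theorem 1 has a two-class version at every confidence level.

## References

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

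J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

D. Hensley. Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proceedings of the AMS*, 1980.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

L. Li, J. Zhang, T. Xie, and B. Li. Double sampling randomized smoothing. *ICML*, 2022.

S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.

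L. Magnin and J. Roland. Explicit relation between all lower bound techniques for quantum query complexity. *STACS*, 2013.

J. Mohapatra, C.-Y. Ko, T.-W. Weng, S. Liu, P.-Y. Chen, and L. Daniel. Hidden cost of randomized smoothing. *AISTATS*, 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Pal and J. Sulam. Understanding noise-augmented training for randomized smoothing. *TMLR*, 2023.

R. Špalek. The multiplicative quantum adversary. *CCC*, 2008.

P. Súkeník, A. Kuvshinov, and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

Y. Wu, A. Bojchevski, A. Kuvshinov, and S. Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.

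G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
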